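# Learning Tier-based Strictly $k$-Local Languages without Overgeneralizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what it costs to learn a Tier-based Strictly $k$-Local (TSL$_k$) language with an unknown tier under the Subset Principle, which forbids ever conjecturing a proper superset of the target. We first give a polynomial-time algorithm that returns a minimal TSL$_k$ language containing any sample. We then count prediction errors over an alphabet of $n$ symbols. Every deterministic learner that obeys the principle can be forced to make $2^{n-1}$ errors. Shuffling the alphabet once reduces our algorithm's worst case to $e^{(2+o(1))\sqrt n}$ expected errors. Without a time limit, the optimum for randomized learners is $(1+o(1))n^k$ for $k\ge3$ and $\Theta(n^2\log n)$ for $k=2$.

## 1 Introduction

This paper determines how often a learner of Tier-based Strictly $k$-Local languages [10] must be wrong if it may never overgeneralize. A TSL$_k$ grammar selects a subset $T$ of the alphabet, called the tier, and a set $R$ of forbidden $k$-factors. It accepts a string if no forbidden factor appears once the symbols outside $T$ are deleted.

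These grammars model long-distance sound patterns, including patterns with blocking. In Latin, the suffix *-alis* becomes *-aris* after a stem containing *l*, as in *lunaris*, unless an *r* intervenes, as in *floralis*. One analysis forbids $ll$ on the tier $\{l,r\}$, though other consonants have been argued to block as well [4]. A learner that posits too many blockers accepts too many words, and no positive example will contradict it. The *Subset Principle* [1, 2] tells learners to avoid such conjectures. The cost of obeying it has been discussed for syntax [5].

If the tier is given, obeying the principle is easy, because every sample lies in a least language of the class [9]. If the tier is hidden, this is no longer true. Jardine and Heinz [11] showed how to induce the tier for $k=2$. The $k$TSLIA of Jardine and McMullin [12] does so for every $k$, and Lambert [14] gave an online learner. These results guarantee a correct grammar once the data are rich enough. Before that point, the $k$TSLIA can reject strings from its own input, and the obvious repair overgeneralizes (Example 1). To our knowledge, no earlier work finds minimal TSL$_k$ languages efficiently or determines the error bounds of learners that obey the principle. We show that the principle can be obeyed in polynomial time, that it forces exponentially many errors on deterministic learners, and that randomization removes this penalty.

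We fix the learning paradigm in §2 and study the inclusions among TSL$_k$ languages in §3. The algorithm is given in §4 and the error bounds in §5. In §6 we discuss the assumptions and state what remains open.

## 2 Preliminaries

Throughout, $\Sigma$ is an alphabet of $n\ge2$ symbols and $k\ge2$ is fixed. Asymptotic statements refer to $n\to\infty$. A *sample* is a finite set $I\subseteq\Sigma^*$. We write $\|I\|$ for its total length and $\mathrm{alph}(I)$ for the set of symbols occurring in it.

The boundary markers $\rtimes,\ltimes$ are not in $\Sigma$. As in [12], $\mathrm{fac}_k(w)$ is the set of length-$k$ substrings of $\rtimes w\ltimes$, or $\{\rtimes w\ltimes\}$ if that string has length at most $k$. We abbreviate $\mathrm{fac}_k$ to $\mathrm{fac}$ and put
$$\varphi=|\mathrm{fac}(\Sigma^*)|=n^k+O(n^{k-1}).$$
For $N\subseteq\Sigma$, the string $\mathrm{del}_N(w)$ is $w$ with all symbols of $N$ deleted. Both functions extend to sets of strings. A string *avoids* $N$ if it contains no symbol of $N$.

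*Remark 1.* If $y\in\mathrm{fac}(w)$ avoids $N$, then $y\in\mathrm{fac}(\mathrm{del}_N(w))$.

### 2.1 Learning Paradigm

A *text* for a nonempty language $L$ is an infinite sequence $w_1,w_2,\dots$ listing exactly the strings of $L$, possibly with repetitions [8]. Put $I_i=\{w_1,\dots,w_i\}$. After reading $i\ge0$ strings, a *learner* outputs a TSL$_k$ grammar, whose language we call $H_i$. The learner is *consistent* if always $I_i\subseteq H_i$. It *identifies* $L$ if, on every text for $L$, we have $H_i=L$ for all large $i$. For a randomized learner, the text is fixed independently of the random choices.

**Definition 1 (Safe learner).** *A learner is safe if, for every TSL$_k$ language $L$ and every text for $L$, with probability one no $H_i$ is a proper superset of $L$.*

We measure a learner by its implicit prediction errors [19].

**Definition 2 (Error bound).** *The learner errs on $w_{i+1}$ if $w_{i+1}\notin H_i$. Its error bound is the supremum, over all texts for TSL$_k$ languages, of its expected number of errors.*

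Since $\Sigma^*$ is TSL$_k$, every finite sequence of strings begins a text. It therefore suffices to consider finite sequences.

**Definition 3 (Minimal language).** *A TSL$_k$ language $H\supseteq I$ is minimal for $I$ if no TSL$_k$ language $L$ satisfies $I\subseteq L\subsetneq H$.*

*Remark 2.* If a safe learner has $I_i\subseteq H_i$ with $i\ge1$, then $H_i$ is minimal for $I_i$, because any TSL$_k$ language containing $I_i$ could be the target. Conversely, a learner whose conjectures are always minimal is consistent and safe. It also identifies every target $L$: the class is finite, so eventually every TSL$_k$ language containing $I_i$ contains $L$.

## 3 Tier-based Strictly Local Languages

### 3.1 Grammars and Known Properties

A TSL$_k$ grammar is a pair $\langle T,R\rangle$ with $T\subseteq\Sigma$ and $R\subseteq\mathrm{fac}(T^*)$. With $N=\Sigma-T$, its language is $\{w\mid \mathrm{fac}(\mathrm{del}_N(w))\cap R=\emptyset\}$. The least language that contains $I$ and has a grammar on this tier is
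$$L_N(I)=\{w\mid \mathrm{fac}(\mathrm{del}_N(w))\subseteq\mathrm{fac}(\mathrm{del}_N(I))\}.$$
It is closed under inserting and deleting symbols of $N$. The language $L_\emptyset(I)$ is the usual Strictly Local conjecture [6]. It depends only on $\mathrm{fac}(I)$.

*Remark 3.* Let $A=\mathrm{alph}(I)$. Then $L_{N\cap A}(I)=L_N(I)\cap A^*$, so every minimal language for $I$ equals $L_N(I)$ for some $N\subseteq A$. Also, by Remark 1, the members of $\mathrm{fac}(L_N(I))$ that avoid $N$ are exactly the members of $\mathrm{fac}(\mathrm{del}_N(I))$.

The $k$TSLIA tests each symbol separately. It takes $c$ off the tier if inserting $c$ into attested $(k-1)$-factors, and deleting it from attested $(k+1)$-factors, produces only attested $k$-factors. It then sets $R=\mathrm{fac}(T^*)-\mathrm{fac}(I)$.

### 3.2 Some Useful Properties of Minimal Languages

Call a symbol $c$ *free* for $I$ if inserting one $c$ anywhere in any string of $I$ gives a string of $L_\emptyset(I)$. This is essentially the insertion test of [12].

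**Lemma 1.** *A symbol $c$ is free for $I$ if and only if $L_\emptyset(I)$ is closed under inserting $c$. In particular, freeness depends only on $\mathrm{fac}(I)$.*

*Proof.* Closure implies freeness because $I\subseteq L_\emptyset(I)$. Conversely, let $c$ be free, let $w'$ arise by inserting $c$ into $w\in L_\emptyset(I)$, and take an occurrence of some $y\in\mathrm{fac}(w')$. If it misses the new symbol, then $y\in\mathrm{fac}(w)\subseteq\mathrm{fac}(I)$.

Otherwise, removing the new symbol from $y$ leaves a nonempty substring of $\rtimes w\ltimes$ of length less than $k$. This substring lies within a member of $\mathrm{fac}(w)$, and hence within $\rtimes v\ltimes$ for some $v\in I$. Inserting $c$ at the corresponding place in $v$ gives a string $v'$ with $y\in\mathrm{fac}(v')\subseteq\mathrm{fac}(I)$. $\square$

**Definition 4 (Removable set).** *A set $N\subseteq\Sigma$ is removable for $I$ if $L_N(I)\subseteq L_\emptyset(I)$.*

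**Lemma 2.** *For every sample $I$ and every $N\subseteq\Sigma$:*

1. *$N$ is removable if and only if all its symbols are free and $\mathrm{del}_N(I)\subseteq L_\emptyset(I)$.*
2. *Every subset of a removable set is removable.*
3. *If $\mathrm{del}_N(w)\in L_\emptyset(I)$, then $w\in L_N(I)$. The converse holds when $N$ is removable.*

*Proof.* (1) The language $L_N(I)$ contains every string obtained from $I$ by inserting or deleting symbols of $N$, so the conditions are necessary. Suppose they hold and $w\in L_N(I)$. Then $\mathrm{fac}(\mathrm{del}_N(w))\subseteq\mathrm{fac}(\mathrm{del}_N(I))\subseteq\mathrm{fac}(I)$, so $\mathrm{del}_N(w)\in L_\emptyset(I)$. Reinserting the deleted symbols gives $w\in L_\emptyset(I)$ by Lemma 1.

(2) If $N'\subseteq N$ and $N$ is removable, then $\mathrm{del}_{N'}(I)\subseteq L_N(I)\subseteq L_\emptyset(I)$. Now apply (1).

(3) The first statement follows from Remark 1. The converse holds because $L_N(I)$ is closed under $\mathrm{del}_N$. $\square$

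**Lemma 3.** *If $N$ is a maximal removable set for $I$, then $L_N(I)$ is minimal for $I$.*

*Proof.* Suppose $I\subseteq L\subseteq L_N(I)$, where $L$ has a grammar on the tier $\Sigma-N'$. Then $L_{N'}(I)\subseteq L\subseteq L_\emptyset(I)$, so $N'$ is removable. Moreover $\mathrm{del}_{N'}(I)\subseteq L\subseteq L_N(I)$, and therefore
$$\mathrm{del}_{N\cup N'}(I)\subseteq L_N(I)\subseteq L_\emptyset(I).$$
By Lemma 2(1), $N\cup N'$ is removable, so $N'\subseteq N$ by maximality. For any $w\in L_N(I)$ we now have $\mathrm{del}_{N'}(w)\in L_N(I)\subseteq L_\emptyset(I)$. Lemma 2(3) gives $w\in L_{N'}(I)\subseteq L$. Hence $L=L_N(I)$. $\square$

### 3.3 Blockers

Most of our lower bounds use patterns like the Latin one. Fix $A\subseteq\Sigma$ and $b\in A$, and put $C=A-\{b\}$. For $X\subseteq C$, let
$$K_X=\{w\in A^*\mid b^k\text{ is not a substring of }\mathrm{del}_X(w)\}.$$
This is a TSL$_k$ language with tier $\Sigma-X$, in which the symbols of $C-X$ act as blockers. Let $v_X=b\,x\,b^{k-1}$, where $x$ lists the symbols of $X$ once each. Let $J_A$ be the set of all strings over $A$ of length at most $k$, except $b^k$.

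**Lemma 4.** *For $X,Y\subseteq C$, we have $v_X\notin K_Y$ if and only if $X\subseteq Y$. If $X\subsetneq Y$, then $K_Y\subsetneq K_X$. If $J_A\subseteq I\subseteq K_\emptyset$, then every minimal language for $I$ is $K_Y$ for some $Y$ that is maximal subject to $I\subseteq K_Y$.*

*Proof.* The first statement is immediate. For the second, an occurrence of $b^k$ survives further deletions from $C$, and $v_Y\in K_X-K_Y$.

For the third, write the minimal language as $L_N(I)$ with $N\subseteq A$. The set $\mathrm{fac}(J_A)$ consists of all of $\mathrm{fac}(A^*)$ except $b^k$. If $b\in N$, or if $b^k$ occurs in $\mathrm{del}_N(I)$, then $L_N(I)=A^*\supsetneq K_\emptyset$, contrary to minimality. Otherwise $L_N(I)=K_N$, and $N$ is maximal by the second statement. $\square$

*Example 1.* Let $k=2$, $\Sigma=A=\{b,c,d\}$ and $I=J_A\cup\{bcdb\}$. The minimal languages are $K_{\{c\}}$ and $K_{\{d\}}$: something blocks, but the data do not say what. Neither $bcb$ nor $bdb$ is attested, so the $k$TSLIA removes both $c$ and $d$. It returns $\langle\{b\},\{bb\}\rangle$, which rejects $bcdb$. Keeping this tier and recomputing $R$ from the projected sample gives $\Sigma^*$, which properly contains both minimal languages.

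The optimal learner needs a general notion of blocker. Let $A=\mathrm{alph}(I)$. For $c\in A$, define
$$\mathrm{pad}_c(x_1\cdots x_j)=c^{k-1}x_1c^{k-1}\cdots x_jc^{k-1},$$
$$Q_c=\{\rtimes c^{k-1},\ c^{k-1}\ltimes\}\cup\{c^ixc^{k-1-i}\mid x\in A,\ 0\le i<k\}.$$
For $N\subseteq A$, put
$$P_N(I)=\{c\in A\mid Q_c\subseteq\mathrm{fac}(L_N(I))\},\qquad B_N(I)=P_N(I)-N.$$
A larger language may have either a larger or a smaller tier. The next lemma shows that the tier is nevertheless determined by two sets that only grow.

**Lemma 5.** *Let $N,N'\subseteq A$. Then $N=P_N(I)-B_N(I)$. If $L_N(I)\subseteq L_{N'}(I)\ne A^*$, then $P_N(I)\subseteq P_{N'}(I)$ and $B_N(I)\subseteq B_{N'}(I)$.*

*Proof.* If $c\in N$, then $\mathrm{pad}_c(I)\subseteq L_N(I)$. Every symbol of $A$ occurs in $I$, so these strings display all of $Q_c$. Thus $N\subseteq P_N(I)$, which proves the first statement.

The inclusion $P_N(I)\subseteq P_{N'}(I)$ is immediate. It remains to show that no $c\in B_N(I)$ lies in $N'$. For any $w\in A^*$, the factors of $\mathrm{del}_N(\mathrm{pad}_c(w))$ avoid $N$, and they lie in $Q_c$ because $c\notin N$. By Remark 3 they lie in $\mathrm{fac}(\mathrm{del}_N(I))$. So $\mathrm{pad}_c(w)\in L_N(I)\subseteq L_{N'}(I)$. If $c\in N'$, deleting the padding gives $w\in L_{N'}(I)$. Then $L_{N'}(I)=A^*$, a contradiction. $\square$

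## 4 The Minimal Tier Inference Algorithm

Lemma 3 reduces the search for a minimal language to the search for a maximal removable set. By Lemma 2(2), one greedy pass finds such a set. The idea of removing symbols one at a time, and rereading the data after each removal, comes from the $k=2$ learner of [11].

> **Data:** A sample $I$ and an ordering $\pi$ of $\Sigma$
> **Result:** A TSL$_k$ grammar $\langle T,R\rangle$
>
> 1. Set $N=\emptyset$.
> 2. For each $c\in\Sigma$, in the order $\pi$: if $c$ is free for $I$ and $\mathrm{fac}(\mathrm{del}_{N\cup\{c\}}(I))\subseteq\mathrm{fac}(I)$, add $c$ to $N$.
> 3. Return $T=\Sigma-N$ and $R=\mathrm{fac}(T^*)-\mathrm{fac}(I)$.
>
> **Algorithm 1:** The Minimal Tier Inference Algorithm (MTIA)

By Lemma 2(3), the returned grammar generates $L_N(I)$. As a learner, the MTIA fixes $\pi$ once and is run on each $I_i$.

*Example 2.* Take the sample of Example 1 and the order $b,c,d$. The symbol $b$ is not free. The symbol $c$ is free and is removed, which turns $bcdb$ into $bdb$. Removing $d$ as well would expose $bb$. The output is $\langle\{b,d\},\{bb\}\rangle$, a grammar for $K_{\{c\}}$. The order $b,d,c$ gives $K_{\{d\}}$.

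Like the $k$TSLIA, the MTIA has converged by the time it has seen the $(k+1)$-factors of the target.

**Lemma 6.** *If $L$ is TSL$_k$, $I\subseteq L$ and $\mathrm{fac}_{k+1}(I)=\mathrm{fac}_{k+1}(L)$, then the MTIA returns a grammar for $L$.*

*Proof.* Let $L$ have a grammar on the tier $\Sigma-M$, and let $N$ be the set the algorithm computes. The hypothesis implies $\mathrm{fac}(I)=\mathrm{fac}(L)$. So $L_M(I)\subseteq L\subseteq L_\emptyset(I)$, and $M$ is removable.

Let $w\in L$ avoid $M$, and let $w'$ arise by deleting one symbol $c\in N$ from $w$. Any $y\in\mathrm{fac}(w')-\mathrm{fac}(w)$ arises by deleting $c$ from a member of $\mathrm{fac}_{k+1}(w)$. That member occurs in some $v\in I$. The same deletion in $v$ gives a string of $L_N(I)\subseteq L_\emptyset(I)$, so $y\in\mathrm{fac}(I)$. Hence $w'\in L_\emptyset(I)$. Since $w'$ avoids $M$, Lemma 2(3) gives $w'\in L_M(I)\subseteq L$.

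Repeating this step shows that $\mathrm{del}_{N\cup M}(L)\subseteq L\subseteq L_\emptyset(I)$. So $N\cup M$ is removable, and $M\subseteq N$. Lemma 2(3) now gives $L\subseteq L_N(I)$, and Lemma 3 gives equality. $\square$

**Theorem 1.** *For every sample $I$ and every order $\pi$, the MTIA returns a minimal language for $I$ in time $O(n\|I\|+n^k)$. It is consistent and safe, and it identifies every nonempty TSL$_k$ language.*

*Proof.* Store $\mathrm{fac}(I)$ in a table of size $O(n^k)$. For each symbol, both tests take $O(\|I\|+1)$ lookups, since one insertion creates at most $k$ new factors. The rest follows from Lemmas 2 and 3 and Remark 2. $\square$

## 5 Error Bounds for Safe Learners

### 5.1 Deterministic Learners

**Lemma 7.** *Every deterministic safe learner has error bound at least $2^{n-1}$.*

*Proof.* Use §3.3 with $A=\Sigma$, and begin by presenting $J_\Sigma$. For the current sample $I$, let $\mathcal Y=\{Y\subseteq C\mid I\subseteq K_Y\}$. Initially $|\mathcal Y|=2^{n-1}$. While $\mathcal Y$ is nonempty we have $I\subseteq K_\emptyset$, and we proceed as follows.

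If the current conjecture omits a string of $I$, present that string again. Otherwise, by Remark 2 and Lemma 4, the conjecture is $K_Y$ for a maximal $Y\in\mathcal Y$. Present $v_Y$. By Lemma 4, this removes $Y$ and no other set from $\mathcal Y$.

The learner errs at every step, and the process lasts at least $2^{n-1}$ steps. $\square$

For upper bounds, call a maximal interval of indices $i$ on which $\mathrm{fac}(I_i)$ is constant a *stage*. A text has at most $\varphi+1$ stages.

**Lemma 8.** *Within a stage, the family of removable sets can only shrink. The number of indices $i$ in the stage for which the MTIA errs on $w_{i+1}$ is at most the number of distinct sets $N$ it computes in the stage.*

*Proof.* Within a stage, $L_\emptyset(I_i)$ is constant, and so are the free symbols by Lemma 1. The first statement follows from Lemma 2(1). If $w_{i+1}\notin L_N(I_i)$, then $\mathrm{del}_N(w_{i+1})\notin L_\emptyset(I_i)$ by Lemma 2(3). So $N$ is not removable at any later index of the stage. $\square$

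**Theorem 2.** *The least error bound of a deterministic safe learner lies between $2^{n-1}$ and $(\varphi+1)2^n$.*

*Proof.* Combine Theorem 1 with Lemmas 7 and 8. $\square$

### 5.2 Shuffling the Alphabet

Now let $\pi$ be chosen uniformly at random, once, before learning begins. Put
$$g(m)=\sum_{j=0}^m\binom mj\frac1{j!}.$$
Then $g(m)\le\sum_j m^j/(j!)^2\le e^{2\sqrt m}$. Stirling's formula applied to the term $j=\lfloor\sqrt m\rfloor$ gives $g(m)\ge e^{2\sqrt m-O(\log m)}$.

Random greedy orders have been used to stabilize maximal independent sets in changing graphs [3]. The recurrence in the next proof is the one from the analysis of the Random-Facet rule in linear programming [7, 13, 18].

**Lemma 9.** *Let $\Delta_1\supseteq\dots\supseteq\Delta_r$ be nonempty families of subsets of $\Sigma$, each closed under subsets, where $\Delta_1$ has at most $m$ singletons. Let $N_i$ be the member of $\Delta_i$ built greedily in the order $\pi$. The expected number of distinct sets among $N_1,\dots,N_r$ is at most $g(m)$.*

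*Proof.* We use induction on $m$. If $m=0$, every $N_i$ is empty and $g(0)=1$. Since $g$ is increasing, we may otherwise assume that there are exactly $m$ singletons $\{c_1\},\dots,\{c_m\}$. No other symbol is ever selected. Let $\tau_j$ be the last index $i$ with $\{c_j\}\in\Delta_i$, and number the symbols so that $\tau_1\ge\dots\ge\tau_m$.

Condition on $c_j$ being the first of these symbols in $\pi$. The order of the others is still uniform. For $i\le\tau_j$, the set $N_i$ consists of $c_j$ and the greedy member of
$$\{X\mid c_j\notin X,\ X\cup\{c_j\}\in\Delta_i\}.$$
These families form a decreasing chain with at most $m-1$ singletons. For $i>\tau_j$, the families $\Delta_i$ have at most $j-1$ singletons. Averaging over $j$ bounds the expectation by
$$g(m-1)+\frac1m\sum_{l=0}^{m-1}g(l).$$
This equals $g(m)$, because
$$\frac1m\sum_{l<m}g(l)=\frac1m\sum_{j\ge0}\binom m{j+1}\frac1{j!}=\sum_{j\ge0}\binom{m-1}{j}\frac1{(j+1)!}=g(m)-g(m-1).\qquad\square$$

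**Lemma 10.** *On some text, the MTIA with a random order makes at least $g(n-1)$ expected errors.*

*Proof.* Use §3.3 with $A=\Sigma$ and $C=\{1,\dots,n-1\}$, and put $\mathrm{val}(X)=\sum_{x\in X}2^x$. Present $J_\Sigma$, and then all the strings $v_X$ in decreasing order of $\mathrm{val}(X)$.

Just before $v_X$ appears, $L_\emptyset(I)=K_\emptyset$, and the free symbols are those of $C$. By Lemmas 2 and 4, the removable sets are the $Y\subseteq C$ with $\mathrm{val}(Y)\le\mathrm{val}(X)$. The algorithm errs on $v_X$ if it computes $N=X$. It computes $X$ exactly when, for each $c\in C-X$, all members of $X$ that follow $c$ in $\pi$ are smaller than $c$.

Write $c\prec d$ if $c<d$ and $c$ precedes $d$ in $\pi$. The condition says that $X$ is closed downward under $\prec$. Taking maximal elements puts such sets in bijection with the antichains of $\prec$, which are the subsets of $C$ that $\pi$ lists in decreasing order. A set of size $j$ is so listed with probability $1/j!$. Their expected number is therefore $g(n-1)$, as in [15]. $\square$

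**Theorem 3.** *With a uniformly random order, the MTIA has error bound between $g(n-1)$ and $(\varphi+1)g(n)$. Both quantities are $e^{(2+o(1))\sqrt n}$.*

*Proof.* The stages and the removable sets do not depend on $\pi$. Apply Lemmas 8 and 9 to each stage for the upper bound, and Lemma 10 for the lower bound. $\square$

### 5.3 Optimal Randomized Learners

It is known that randomization can reduce errors exponentially when a learner must conjecture from a fixed class [17]. We adapt the randomized weighted majority method [16], treating each tier as an expert. The obstacle is that a safe learner may only follow experts whose languages are minimal. Lemma 5 lets us choose weights under which these experts carry almost all the weight.

Fix $0<\beta<1$ and put $\gamma=n^{-2}$. For a sample $I$ with $A=\mathrm{alph}(I)$, and for $N\subseteq A$, define
$$\omega_N(I)=\begin{cases}\beta^{\,|\mathrm{fac}(L_N(I))|}\ \gamma^{\,|P_N(I)|+|B_N(I)|}&\text{if }L_N(I)\ne A^*,\\ 0&\text{otherwise.}\end{cases}$$
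Let $W(I)$ be the sum of these weights. Let $W_{\min}(I)$ be the sum over those $N$ for which $L_N(I)$ is minimal for $I$.

**Lemma 11.** *We have $W(I)\le e^{2/n}W_{\min}(I)$. For every $w\in A^*$, we have $\omega_N(I\cup\{w\})\le\omega_N(I)$. If moreover $w\notin L_N(I)$, then $\omega_N(I\cup\{w\})\le\beta\,\omega_N(I)$.*

*Proof.* Assign to each $N'$ of positive weight some $N\subseteq A$ such that $L_N(I)$ is minimal and is contained in $L_{N'}(I)$. This is possible by Remark 3. Put $U=P_{N'}(I)-P_N(I)$ and $V=B_{N'}(I)-B_N(I)$. By Lemma 5,
$$\omega_{N'}(I)\le\gamma^{|U|+|V|}\,\omega_N(I),$$
and the triple $(N,U,V)$ determines $N'$. Summing over all $U,V\subseteq\Sigma$ gives
$$W(I)\le(1+\gamma)^{2n}W_{\min}(I)\le e^{2/n}W_{\min}(I).$$

Adding $w\in A^*$ to the sample can only enlarge $L_N$, its set of factors, $P_N$ and $B_N$. So the weight cannot increase. If $w\notin L_N(I)$, some factor of $\mathrm{del}_N(w)$ lies outside $\mathrm{fac}(\mathrm{del}_N(I))$. By Remark 3, that factor is not in $\mathrm{fac}(L_N(I))$ but is in $\mathrm{fac}(L_N(I\cup\{w\}))$. $\square$

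The *weighted learner* acts as follows. If $W(I)=0$, it conjectures $A^*$, which is then the only minimal language. Otherwise it draws $N$ among the subsets of $A$ with $L_N(I)$ minimal, with probability $\omega_N(I)/W_{\min}(I)$, and conjectures $L_N(I)$. By Remark 2, it is consistent and safe and identifies every target.

**Lemma 12.** *On any text for $L$, the expected number of errors of the weighted learner is at most*
$$e^{2/n}\left(\frac{|\mathrm{fac}(L)|}{\beta}+\frac{n(n+1)\ln(2n^4)}{1-\beta}\right)+2n+1.$$

*Proof.* Fix a finite prefix of the text, and let $q_i=\Pr[w_{i+1}\notin H_i]$. A *phase* is a maximal interval $[s,t]$ of indices on which $\mathrm{alph}(I_i)$ is constant and $W(I_i)>0$. The weight cannot increase while the alphabet is constant, so there are at most $n+1$ phases.

Outside the phases, $H_i=\mathrm{alph}(I_i)^*$, and an error requires a new symbol. This accounts for at most $n$ errors. The last indices of the phases account for at most $n+1$ more.

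For $s\le i<t$, Lemma 11 gives
$$W(I_{i+1})\le W(I_i)-(1-\beta)\,q_i\,W_{\min}(I_i)\le W(I_i)\exp\!\big(-(1-\beta)e^{-2/n}q_i\big).$$
Hence
$$\sum_{s\le i<t}q_i\le\frac{e^{2/n}}{1-\beta}\ln\frac{W(I_s)}{W(I_t)}.$$

Every $L_N(I_s)$ contains $I_s$, so $W(I_s)\le2^n\beta^{|\mathrm{fac}(I_s)|}$. Let $A$ be the alphabet of the phase. If $L_\emptyset(I_t)$ were $A^*$, Lemma 2(3) would make every $L_N(I_t)$ with $N\subseteq A$ equal to $A^*$, contrary to $W(I_t)>0$. Therefore $W(I_t)\ge\omega_\emptyset(I_t)\ge\beta^{|\mathrm{fac}(I_t)|}\gamma^{2n}$, and
$$\ln\frac{W(I_s)}{W(I_t)}\le\big(|\mathrm{fac}(I_t)|-|\mathrm{fac}(I_s)|\big)\ln\frac1\beta+n\ln(2n^4).$$
Over all phases, the differences in parentheses sum to at most $|\mathrm{fac}(L)|$. The bound follows from $\ln(1/\beta)\le(1-\beta)/\beta$. $\square$

For matching lower bounds, we must also handle safe learners that are not consistent.

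**Lemma 13.** *Let $x_1,\dots,x_r$ be a random sequence of strings with finitely many possible values, and let $p_2,\dots,p_r\in[0,1]$. Suppose that, conditional on any value of $x_1,\dots,x_{j-1}$, each minimal language for $\{x_1,\dots,x_{j-1}\}$ omits $x_j$ with probability at least $p_j$. Then every safe learner has error bound at least $\sum_jp_j$.*

*Proof.* Put $\varepsilon=1/(r+1)$, and first present $x_1$. At each later step, suppose that $x_1,\dots,x_{j-1}$ have been released. With probability $\varepsilon$, release and present $x_j$. Otherwise present a uniformly chosen one of $x_1,\dots,x_{j-1}$. Stop once $x_r$ is released.

Condition on everything that has happened before such a step, including the learner's random choices. If the conjecture is inconsistent, the probability of an error is at least $(1-\varepsilon)/r=\varepsilon$. If it is consistent, it is minimal, and the probability is at least $\varepsilon p_j$. The expected number of steps taken to release $x_j$ is $1/\varepsilon$, so these steps contribute at least $p_j$ expected errors.

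The presented sequence is almost surely finite and is independent of the learner's choices. The error bound is at least the average number of errors over such sequences. $\square$

**Lemma 14.** *Every safe learner has error bound at least $n^k-kn^2$, and at least $(\frac12-o(1))\,n^2\ln n$.*

*Proof.* We apply Lemma 13 twice, taking $p_j=0$ wherever no value is given.

For the first bound, list $\mathrm{pad}_c(w)$ for all $c\in\Sigma$ and all $w\in\Sigma^*$ with $|w|\le k$. From then on, for every $N\ne\emptyset$, the set $\mathrm{del}_N(I)$ contains all strings over $\Sigma-N$ of length at most $k$. So $L_N(I)=\Sigma^*$, and $L_\emptyset(I)$ is the only minimal language. At most $kn^2$ strings of $\Sigma^k$ have occurred as factors. List the remaining ones. Each is a new factor when it appears, so each has $p_j=1$.

For the second bound, let $\Sigma=\{1,\dots,n\}$. For $a=2,\dots,n$ in turn, use §3.3 with $A=\{1,\dots,a\}$ and $b=a$. All strings from earlier rounds are over $C$, so they lie in every $K_Y$. List $J_A$, set $U=C$, and repeat the following until $U$ is empty:

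> With $s=|U|$, form a chain $U=X_s\supset X_{s-1}\supset\dots\supset X_1$ by deleting one uniformly random symbol at a time. List $v_{X_s},\dots,v_{X_1}$. Then replace $U$ by $U-X_1$.

Just after $v_{X_h}$ is listed, for $h\ge2$, we have $I\subseteq K_Y$ exactly when $Y\subseteq U$ and $X_h\not\subseteq Y$. By Lemma 4, each minimal language is $K_{U-\{x\}}$ for some $x\in X_h$. It omits $v_{X_{h-1}}$ exactly when $x$ is the next symbol deleted, which has probability $1/h$. The total is
$$\sum_{a=2}^n\ \sum_{s=1}^{a-1}\ \sum_{h=2}^s\frac1h=\Big(\frac12-o(1)\Big)n^2\ln n.\qquad\square$$

**Theorem 4.** *The optimal error bound of a randomized safe learner is $(1+o(1))\,n^k$ for $k\ge3$, and $\Theta(n^2\log n)$ for $k=2$.*

*Proof.* Lemma 14 gives the lower bounds. For the upper bounds, use Lemma 12 and $|\mathrm{fac}(L)|\le\varphi$. Take $\beta=\frac12$ for $k=2$. For $k\ge3$, take $\beta=1-n^{-1/2}$, which gives $(1+O(n^{-1/2}))\,n^k+O(n^{5/2}\log n)$. $\square$

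## 6 Discussion and Conclusion

We have shown that a tier can be learned in polynomial time by a learner that always fits its data and never overgeneralizes. Under the Subset Principle, deterministic learners make exponentially many errors in the worst case, while randomized learners need only polynomially many. For $k\ge3$, the randomized optimum asymptotically equals the error bound of the Strictly Local learner, which has no tier to find.

The exponential bound really is due to the Subset Principle. Consider the deterministic learner that conjectures the least TSL$_k$ language containing the data when there is one, and $\Sigma^*$ otherwise. It identifies every target. The conjectures on which it errs form a strictly increasing chain, and by Lemma 6 so do their sets of $(k+1)$-factors. It therefore makes $O(n^{k+1})$ errors. Thus an identifying learner can have any two of determinism, safety and a polynomial error bound, but not all three.

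Safety permits conjectures that are incomparable with the target. One might instead require every conjecture to be a subset of the target, but then randomization cannot help. On the text of Lemma 10, each $v_X$ lies outside $K_X$, which contains all the earlier data. Such a learner therefore makes $2^{n-1}$ errors with certainty. This holds whatever grammars it uses, including multi-tier grammars like those of [20].

One gap remains. The weighted learner examines all tiers and so takes time exponential in $n$, while our best polynomial-time learner has error bound $e^{(2+o(1))\sqrt n}$. We do not know whether a safe learner can be polynomial in both time and errors. Lemma 10 shows that a single uniform shuffle does not achieve this.
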